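\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SW}{\textnormal{CAUTC-SW}}
\newcommand{\SC}{\textnormal{CAUTC-SC}}
\newcommand{\st}{\mathit{start}}
\newcommand{\en}{\mathit{end}}
\newcommand{\nx}{\mathrm{next}}
\newcommand{\Guess}{\mathrm{Guess}}
\newcommand{\Avoid}{\mathrm{Avoid}}

\title{Course Allocation for $n\ge 3$ Students with Uniform or Binary Utilities Has Exponent $2n-3$ under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A department has $m$ course seats to distribute among $n$ students. Each course occupies an interval of time, no student may take two overlapping courses, and each student has a credit cap. Biswas, Ke, Khuller and Liu (FORC 2023) showed that, for fixed $n$, total utility can be maximized in $O(m^{2n+1})$ time. We ask how far this exponent can be lowered.

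We answer this question for unit credits and the two classes of utilities on which their work centers, uniform and binary. For every fixed $n\ge3$, we maximize either total utility or the max-min objective in $O(m^{2n-3})$ time. Under the Strong Exponential Time Hypothesis (SETH), neither problem can be solved in $O(m^{2n-3-\varepsilon})$ time for any $\varepsilon>0$, even when every student wants every course and all credit caps are equal. Thus, under SETH, finding $n$ disjoint independent sets of a given size in an interval graph has exponent exactly $2n-3$. For total utility with binary utilities and no credit caps, the same methods show that the exponent under SETH is exactly $n-2$ for every fixed $n\ge4$.
\end{abstract}

\section{Introduction}

When more students want a course than it has seats, a department must decide who gets in. Biswas, Ke, Khuller and Liu~\cite{BKKL} model this task as Course Allocation Under Time Conflicts (CAUTC). Seats are intervals of time, and each student receives non-overlapping seats up to a credit cap. The goal is either efficiency, measured by total utility, or fairness, measured by the utility of the worst-off student.

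The problem is NP-hard. For a constant number $n$ of students, however, Biswas et al.\ maximize total utility by a dynamic program that takes $O(m^{2n+1})$ time on $m$ seats~\cite[Appendix~B.3]{BKKL}. Its states record two numbers for each student: the time at which the student becomes free, and the number of credits that the student has left.

It is natural to suspect that one of these two numbers is unnecessary, at least when utilities are simple. If every student wants every course and there are no caps, then a greedy algorithm is optimal~\cite{CL}. If there are caps but no time conflicts, then the problem is a bipartite $b$-matching. Moreover, with binary utilities, a student who is busy at the wrong moment loses at most one course.

We show that, under SETH, both numbers are needed even for identical students. With uniform or binary utilities, unit credits and $n\ge3$, four factors of $m$ can be removed from the running time, and no further polynomial saving is possible.

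\subsection{Related Work}

Without credit caps, maximizing total utility is a form of interval scheduling in which students play the role of machines. For identical machines it takes polynomial time~\cite{AS,CL}. When each job has a set of eligible machines, Arkin and Silverberg~\cite{AS} gave an algorithm with exponent $n+1$, which Sung and Vlach~\cite{SV} extended to unrelated machines. Hermelin, Itzhaki, Molter and Shabtay~\cite{HIMS} proved these problems W[1]-hard in the number of machines. Their reduction uses both job weights and eligibility sets, and it squares the parameter, so it does not determine the exponent. Our main lower bound uses neither weights nor eligibility sets.

With uniform utilities and caps, the problem is close to bounded and equitable coloring. Bodlaender and Jansen~\cite{BJ} proved bounded coloring of interval graphs NP-hard. Gomes, Lima and dos Santos~\cite{GLS} reduced bin packing to equitable coloring of interval graphs, proving W[1]-hardness in the number of colors. Bringmann, D\"urr and W\k{e}grzycki~\cite{BDW}, improving on Jansen et al.~\cite{JKMS}, recently showed under the Exponential Time Hypothesis that the exponent of bin packing is linear in the number of bins. They also gave SETH-based bounds for multi-machine scheduling. Bin packing has a dynamic program with one number per bin, whereas our lower bound must use two numbers per student. For the max-min objective with conflicts, Chiarelli et al.~\cite{CKM} gave pseudo-polynomial algorithms for a fixed number of agents on several graph classes, including chordal graphs.

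Our reduction borrows several ideas. Grouping the variables of a formula into a constant number of large variables is standard; see P\u{a}tra\c{s}cu and Williams~\cite{PW}. We check that copies of a value agree by comparing first and second moments. This idea underlies Behrend's construction~\cite{Beh}, and Abboud, Bringmann, Hermelin and Shabtay~\cite{ABHS} used such sets for the same purpose in their lower bound for Subset Sum. Stored values that can drift in one direction appear in the reductions of Lokshtanov, Marx and Saurabh~\cite{LMS}, who handle them by repetition. Repetition would cost too much here. We instead fix one digit at a time, in a manner reminiscent of Lamport's method for reading a counter while it increases~\cite{Lam}.

\subsection{Summary of Contributions}

All of our results concern unit credits and a fixed number $n$ of students. Table~\ref{tab:overview} gives an overview.

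\begin{itemize}
\item In Section~\ref{sec:uniform} we consider \emph{uniform utilities}. Under SETH, for every $n\ge3$ and $\varepsilon>0$, neither total utility with equal credit caps nor the max-min objective can be optimized in $O(m^{2n-3-\varepsilon})$ time (Theorem~\ref{thm:lower}).
\item In Section~\ref{sec:binary} we consider \emph{binary utilities}, which include uniform ones. For every $n\ge3$ and arbitrary caps, we optimize both objectives in $O(m^{2n-3})$ time (Theorem~\ref{thm:upper}).
\item For total utility with binary utilities, \emph{no credit caps} and $n\ge4$, we obtain $O(m^{n-2})$ time and a matching lower bound under SETH (Theorem~\ref{thm:nocaps}). In this setting, therefore, credit caps raise the exponent by exactly $n-1$.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{llllcc}
\toprule
Objective & Utilities & Credit caps & Students & Earlier bound & This paper\\
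\midrule
total utility & uniform or binary & equal or arbitrary & $n\ge3$ & $2n+1$ \cite{BKKL} & $2n-3$\\
max-min & uniform or binary & with or without & $n\ge3$ & $2n+1$ \cite{BKKL} & $2n-3$\\
total utility & binary & none & $n\ge4$ & $n+1$ \cite{AS} & $n-2$\\
\bottomrule
\end{tabular}
\caption{Exponents of $m$. The last column is optimal under SETH. The earlier max-min bound follows from~\cite{BKKL} by binary search over a common cap, at the cost of a logarithmic factor.}
\label{tab:overview}
\end{table}

\section{Preliminaries}

\subsection{Course Allocation under Time Conflicts Model}

We use the model of~\cite{BKKL}. There are $n$ students and $m$ courses. Every course has one credit and one seat, so a course with several seats is listed once per seat. Course $j$ occupies the nonempty interval $[\st_j,\en_j)$, whose endpoints are integers. Student $i$ has a credit cap $C_i$ and a utility $u_i(j)$ for each course $j$.

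Utilities are \emph{binary} if they all lie in $\{0,1\}$, and \emph{uniform} if they all equal $1$. Student $i$ \emph{desires} course $j$ if $u_i(j)=1$. An \emph{allocation} gives each student $i$ a set $A_i$ of pairwise non-overlapping desired courses, with no course given twice. It \emph{respects the caps} if $|A_i|\le C_i$ for all $i$.

\subsection{Objectives and Hardness Assumption}

\begin{definition}[\SW{} and \SC{}~\cite{BKKL}]
Among the allocations that respect the caps, \SW{} asks for one that maximizes the social welfare $\sum_i|A_i|$, and \SC{} asks for one that maximizes $\min_i|A_i|$.
\end{definition}

\begin{definition}[SETH~\cite{IP}]
The Strong Exponential Time Hypothesis states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in $O(2^{(1-\delta)\nu})$ time.
\end{definition}

Our reductions pass through the following problem.

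\begin{definition}[$(k,g,B)$-CSP]
There are $g$ variables with values in $\{0,\dots,B-1\}$. Each of the $\binom gk$ sets of $k$ variables has a constraint, given as a table of allowed assignments. The question is whether some assignment satisfies all constraints.
\end{definition}

We work in the word RAM model. Hidden constants may depend on $n$ and on the constants $k$ and $t$ of the reductions.

\section{Uniform Utilities for Courses}\label{sec:uniform}

In this section all students desire all courses. We state the lower bound first, then the two lemmas from which it follows.

\subsection{Hardness of \SW{} and \SC{} under Uniform Utilities}

\begin{theorem}\label{thm:lower}
Assume SETH, and fix $n\ge3$ and $\varepsilon>0$. Neither \SW{} nor \SC{} can be solved in $O(m^{2n-3-\varepsilon})$ time when there are (1)~$n$ students, (2)~uniform utilities, and (3)~equal credit caps. For \SC{}, the same holds with no credit caps.
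\end{theorem}

Write $r=n-1$. In our instances, $r$ students sit in long courses while the remaining student takes a sequence of short ones. The endpoints of the long courses act as $r$ registers, each with nearly $m$ possible values. A student can always wait and start a later long course, so register values may drift upward. We use one register as a checksum to stop the drift, which leaves $r-1$ registers for data.

The numbers of courses received by the students act as counters. Their sum is fixed, so $r$ of them are independent. Registers and counters together hold $(r-1)+r=2n-3$ numbers.

\subsection{Programs with Drifting Registers}

Let $\Sigma=\{0,\dots,\sigma-1\}$. Strings over $\Sigma$ of equal length are compared lexicographically. Two strings are \emph{linked} if one is a prefix of the other. In particular, linked strings of equal length are equal.

\begin{definition}[Programs and runs]
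A \emph{step} consists of a depth $d\ge0$, sets $S_1,\dots,S_r\subseteq\Sigma^d$, and nonnegative integer weights $w_1,\dots,w_r$. A \emph{program} is a sequence of steps whose first and last steps have depth $0$.

A \emph{run} gives each of the registers $1,\dots,r$ an \emph{entry value} and an \emph{exit value} in $\Sigma^d$ at each step of depth $d$. It also names one register as the \emph{witness} of each step. We require the following.
\begin{itemize}
\item Each entry value is at most the corresponding exit value.
\item Each exit value is linked to the entry value of the same register at the next step.
\item If $i$ is the witness of a step, then some string of $S_i$ lies between the entry and exit values of register $i$, inclusive.
\end{itemize}
The run is \emph{steady} if each entry value equals the corresponding exit value. The \emph{score} of register $i$ is the sum of $w_i$ over the steps whose witness is $i$.
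\end{definition}

A step is \emph{idle} if all of its sets equal $\Sigma^d$ and all of its weights are zero. From now on, fix integers $t\ge k\ge2$ and put $R=r^{t+k}$. We assume that $B=R^b$ for an integer $b\ge1$.

\begin{lemma}\label{lem:program}
Let $r\ge2$ and $g=(2r-1)t$. From a $(k,g,B)$-CSP one can construct, in $O(B^{t+2k+2})$ time, an integer $\tau$ and a program with the following properties.
\begin{enumerate}
\item[(a)] There are $O(B^k)$ steps, $\sigma$ is a constant, every depth $d$ satisfies $\sigma^d\le B^{t+k+1}$, and the weights and $\tau$ are $O(B^{t+2})$.
\item[(b)] In every run, an entry value and the corresponding exit value differ at most in their last digit.
\item[(c)] If the CSP is satisfiable, then some steady run has all scores equal to $\tau$.
\item[(d)] If some run has all scores equal to $\tau$, then the CSP is satisfiable.
\end{enumerate}
For $g=(r-1)t$, the same holds with $\tau=0$ and all weights zero.
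\end{lemma}

The proof is in Appendix~\ref{app:program}.

\subsection{From Programs to Courses}

Identical students can simulate such a program. The witness condition becomes an opportunity for two students to exchange roles. The requirement that everyone receive the same number of courses then forces these exchanges to happen and checks the scores.

\begin{lemma}\label{lem:uniform}
Let $n\ge3$ and $g=(2n-3)t$. From a $(k,g,B)$-CSP one can construct, in $O(B^{t+(n+3)k+3})$ time, a list of courses and an integer $T$ with the following property. Under uniform utilities, some allocation gives each of the $n$ students at least $T$ courses if and only if the CSP is satisfiable.
\end{lemma}

The construction is in Appendix~\ref{app:timetable}, and the proof is in Appendix~\ref{app:uniform}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\alpha=2n-3$. Suppose that one of the problems can be solved in $O(m^{\alpha-\varepsilon})$ time, where we may assume $\varepsilon\le1$. Then we can decide in this time whether every student can receive $T$ courses. For \SW{}, set all caps to $T$ and test whether the optimum is $nT$. For \SC{}, with caps $T$ or without caps, test whether the optimum is at least $T$.

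Fix $k\ge2$, and put $\rho=(n+3)k+3$, $t=\lceil2\alpha\rho/\varepsilon\rceil$ and $g=\alpha t$. Given a $k$-CNF formula on $\nu$ variables, split its variables into $g$ groups of size at most $\lceil\nu/g\rceil$. Let $B$ be the least power of $R$ that is at least $2^{\lceil\nu/g\rceil}$, so that $B=O(2^{\nu/g})$. Map $\{0,\dots,B-1\}$ onto the truth assignments of each group. Every clause lies within some $k$ groups, so we obtain an equivalent $(k,g,B)$-CSP in $B^k\nu^{O(1)}$ time.

By Lemma~\ref{lem:uniform}, we can decide the formula in time
\[
O\big(B^{(t+\rho)(\alpha-\varepsilon)}\big)
=O\big(2^{\nu(1+\rho/t)(1-\varepsilon/\alpha)}\big)
=O\big(2^{\nu(1-\varepsilon/(2\alpha))}\big).
\]
The saving $\varepsilon/(2\alpha)$ does not depend on $k$, which contradicts SETH.
\end{proof}

\section{Binary Preferences for Courses}\label{sec:binary}

We now match the lower bound, allowing binary utilities and arbitrary caps. In this section the students are numbered $1,\dots,n$, with $n\ge3$.

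\subsection{Maximizing Social Welfare and the Max-Min Objective}

The \emph{count vector} of an allocation is $(|A_1|,\dots,|A_n|)$, and vectors are compared coordinatewise. We ignore the caps until the end. Our algorithm lets each student choose greedily, and it stores a state only when two students choose the same course.

Number the courses $1,\dots,m$ by non-decreasing end time, and put $\en_0=-\infty$. Let $\nx_i(x)$ be the least course desired by $i$ that starts no earlier than $\en_x$, or $\infty$ if there is none. Note that $\nx_i(x)>x$. The \emph{chain} of student $i$ from a course $y$ consists of the courses $y,\nx_i(y),\nx_i(\nx_i(y)),\dots$. The chain from $\infty$ is empty.

\paragraph{States.}
A \emph{state} $(j,x,c)$ consists of an index $j\ge0$, a vector $x\in\{0,\dots,j\}^n$ and a count vector $c$. It represents an allocation of courses numbered at most $j$ in which student $i$ has $c_i$ courses, all ending by $\en_{x_i}$. The allocation itself is recovered through back pointers.

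A \emph{continuation} of the state is an allocation $(F_1,\dots,F_n)$ of courses numbered above $j$ in which no course of $F_i$ starts before $\en_{x_i}$. The state \emph{reaches} a vector $\gamma$ if some continuation has $c_i+|F_i|\ge\gamma_i$ for all $i$.

\paragraph{Expanding a state.}
Each student $i$ chooses a pair $(y_i,z_i)$ in one of the following ways.
\begin{enumerate}
\item[(A)] Let $y_i$ be one of the first $n$ courses $y>j$ that $i$ desires and that satisfy $\en_{x_i}\le\st_y<\en_j$. Let $z_i=x_i$.
\item[(B)] Let $y_i=\nx_i(j)$ and $z_i=j$.
\end{enumerate}
We try all of the at most $(n+1)^n$ combinations. Let $Y_i$ be the chain of $i$ from $y_i$. If the chains are pairwise disjoint, we add each $Y_i$ to the courses of $i$ and record the result as a \emph{candidate}.

Otherwise, let $j'$ be the least course that lies on two chains. For each student $a$ with $j'\in Y_a$, we form a state $(j',x',c')$ as follows. Every student $i$ receives the courses of $Y_i$ below $j'$, and $a$ also receives $j'$. We let $x'_i$ be the last course that $i$ has just received, or $z_i$ if there is none. This state is a \emph{successor} if some student $b\ne a$ has
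\[
\nx_b(x'_b)=j'.
\]
States that fail this condition are dropped.

\paragraph{Keys.}
For a successor, fix such a student $b$, and let $p$ be the least student outside $\{a,b\}$. The \emph{key} of the successor is
\[
\big(a,\ b,\ (x'_i)_{i\notin\{a,p\}},\ (c'_i-c'_1)_{i\ge2}\big).
\]
The key contains $x'_b$, so it determines $j'$ and hence $x'_a=j'$. Algorithm~\ref{alg:main} keeps one state per key.

\begin{algorithm}[ht]
\caption{Greedy Chains Algorithm for \SW{} and \SC{}}\label{alg:main}
\begin{algorithmic}[1]
\Require $n\ge3$ students, $m$ courses, binary utilities, credit caps
\Ensure An optimal allocation
\State Sort the courses by end time and store the state $(0,\mathbf 0,\mathbf 0)$.
\For{$j=0,\dots,m$}
  \For{each stored state with index $j$}
    \State Expand the state, recording its candidates and storing its successors.
    \State For each key, keep only a state with largest $c'_1$, breaking ties by least $x'_p$.\label{line:prune}
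  \EndFor
\EndFor
\State Choose a candidate $A$ maximizing $\sum_i\min(|A_i|,C_i)$, or $\min_i\min(|A_i|,C_i)$ for \SC{}.
\State \Return $A$, after dropping courses in excess of the caps.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:main} solves \SW{} and \SC{} in $O(m^{2n-3})$ time when there are (1)~a fixed number $n\ge3$ of students, (2)~binary utilities, and (3)~arbitrary credit caps.
\end{theorem}

We first show that neither expansion nor pruning loses a solution.

\begin{lemma}\label{lem:expand}
If a state reaches $\gamma$, then its expansion produces a candidate with count vector at least $\gamma$, or a successor that reaches $\gamma$.
\end{lemma}

\begin{proof}
Let the state be $(j,x,c)$. Among the continuations with $c_i+|F_i|\ge\gamma_i$ for all $i$, choose $F$ with as many courses as possible and, subject to this, with the least sum of indices.

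Suppose that the first course $y$ of $F_i$ starts before $\en_j$. We claim that $y$ is among the courses listed in~(A). If not, then $n$ courses are listed, and they all precede $y$. They all overlap one another and $y$ just before time $\en_j$. Hence $i$ has none of them, and each other student has at most one. One of them is therefore unassigned and can replace $y$, contrary to the choice of $F$. So student $i$ can use~(A) with $y_i=y$. All other students use~(B). Put $j'=\infty$ if the resulting chains are disjoint.

Let $\ell>j$ be a course such that $F_i$ and $Y_i$ agree below $\ell$ for every $i$. We prove two facts.
\begin{itemize}
\item \emph{If $\ell\in Y_i$, then $F$ assigns $\ell$ to some student.} Otherwise, give $\ell$ to $i$, and remove the first course of $F_i$ above $\ell$ if there is one. The earlier courses of $F_i$ precede $\ell$ on the chain, and $\ell$ ends no later than the removed course. So the result is a continuation, and it contradicts the choice of $F$.
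\item \emph{If $\ell\in F_i$, then $\ell\in Y_i$.} This is clear if $i$ used~(A) and $\ell=y_i$. Otherwise, let $z$ be the course before $\ell$ in $F_i$, or $z=j$ if there is none. Then $\nx_i(z)\le\ell$ and $\nx_i(z)\in Y_i$. If $\nx_i(z)<\ell$, it would be a course of $F_i$ strictly between $z$ and $\ell$. Hence $\nx_i(z)=\ell$.
\end{itemize}
A course below $j'$ lies on at most one chain. By induction, the two facts show that $F_i$ and $Y_i$ agree below $j'$ for every $i$. If $j'=\infty$, we obtain the required candidate.

Otherwise, the two facts show that $j'\in F_a\cap Y_a$ for some $a$. Take $b\ne a$ with $j'\in Y_b$. If $j'$ is not first on $Y_b$, then $x'_b$ is its predecessor there. If $j'$ is first on $Y_b$, then $b$ used~(B), because $j'\notin F_b$, and so $x'_b=j$. In both cases $\nx_b(x'_b)=j'$, so the state formed for $a$ is a successor. The courses of $F$ above $j'$ form a continuation of this successor, which therefore reaches $\gamma$.
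\end{proof}

\begin{lemma}\label{lem:drop}
Take a continuation of a state with index $j$, and remove the first course of each student who has one. The result is a continuation of every state with index $j$.
\end{lemma}

\begin{proof}
Every removed course ends no earlier than $\en_j$. Hence every remaining course starts no earlier than $\en_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that Line~\ref{line:prune} discards a state that reaches $\gamma$. The state kept in its place has the same index, and the two count vectors differ by a multiple of $(1,\dots,1)$. If the kept state has larger counts, it reaches $\gamma$ by Lemma~\ref{lem:drop}. If the counts are equal, then the two states differ only in $x'_p$, which is no larger in the kept state. Again the kept state reaches $\gamma$.

The initial state reaches the count vector $\gamma$ of an optimal allocation, and indices strictly increase from a state to its successors. By Lemma~\ref{lem:expand}, some candidate has count vector at least $\gamma$. Both capped objectives are monotone in the count vector, so the output is optimal.

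There are $O(m^{n-2}\cdot m^{n-1})=O(m^{2n-3})$ keys. We keep the states in an array indexed by key, with a list of the keys in use for each index $j$. To expand a state in constant time, we precompute two kinds of tables.
\begin{itemize}
\item For two students and two starting courses, we store the least course common to their chains. If the starting courses differ, this equals the entry obtained by advancing the smaller one along its chain.
\item For a student, a starting course and a bound $j'$ (possibly $\infty$), we store the number of chain courses below $j'$ and the last of them. These follow from the entry for the next course on the chain.
\end{itemize}
These tables and the functions $\nx_i$ take $O(m^2)$ time to compute. The total time is $O(m^{2n-3})$.
\end{proof}

\subsection{Maximizing Social Welfare without Credit Caps}

Without caps, only the total number of assigned courses matters. The counters disappear from both the algorithm and the lower bound, and the two still match.

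\begin{theorem}\label{thm:nocaps}
\SW{} can be solved in $O(m^{n-2})$ time when there are (1)~a fixed number $n\ge4$ of students, (2)~binary utilities, and (3)~no credit caps. Under SETH, it cannot be solved in $O(m^{n-2-\varepsilon})$ time for any $\varepsilon>0$, even if all students but one desire every course.
\end{theorem}

The proof is in Appendix~\ref{app:nocaps}. The one exceptional student is necessary, since without that student the problem is solved by the algorithm of Carlisle and Lloyd~\cite{CL}.

\section{Conclusions and Future Work}

Assuming SETH, we determined the exponent of course allocation for every fixed number $n\ge3$ of students, with unit credits and uniform or binary utilities. Identical students are already as hard as students with different desired courses and different caps.

Several questions remain. The dynamic program of~\cite{BKKL} also handles arbitrary utilities and bounded non-uniform credits. Our lower bound applies to that setting, but our algorithm does not, so we only place its exponent between $2n-3$ and $2n+1$. Our results also leave open whether two students can be handled in near-linear time. Finally, the caps in our hard instances grow polynomially with $m$. It would be useful to know the optimal running time as a joint function of $m$ and the largest cap.

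\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:program}}\label{app:program}

Put $K=(r-1)(R-1)$ and $\sigma=K+1\le rR$. For $z\in\Sigma^r$, write $|z|=z_1+\dots+z_r$. Define
\[
\mathcal Z=\{z\in\Sigma^r: |z|=K,\ z_1,\dots,z_{r-1}<R\},\qquad
\mathcal Z'=\{z\in\mathcal Z: z_1=\dots=z_{r-1}\}.
\]
A vector of $\mathcal Z$ carries $r-1$ arbitrary base-$R$ digits, followed by a checksum. A vector of $\mathcal Z'$ carries one base-$R$ digit, which can be recovered from any one of its $r$ coordinates. Weights are zero unless stated otherwise.

\paragraph{Fixing one digit.}
For $d\ge1$ and $z\in\Sigma^r$, let $\Avoid_d(z)$ be the step of depth $d$ in which $S_i$ consists of the strings whose last digit is not $z_i$. Let $\mathcal Y\in\{\mathcal Z,\mathcal Z'\}$, and let $\Pi$ be a sequence of steps of depth at least $d$. The sequence $\Guess_d(\mathcal Y,\Pi)$ consists of:
\begin{enumerate}
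\item an idle step of depth $d-1$;
\item the steps $\Avoid_d(z)$ for all $z\notin\mathcal Y$ with $|z|\le K$, in non-decreasing order of $|z|$;
\item the sequence $\Pi$;
\item the steps $\Avoid_d(z)$ for all $z$ with $|z|>K$, in non-decreasing order of $|z|$;
\item an idle step of depth $d-1$.
\end{enumerate}

\begin{claim}\label{claim:freeze}
Suppose that, in some run, the first $d-1$ digits of every register are constant throughout $\Guess_d(\mathcal Y,\Pi)$. Then the vector of $d$-th digits is constant throughout $\Pi$ and lies in $\mathcal Y$.
\end{claim}

\begin{proof}
All steps in parts 2--4 have depth at least $d$. Passing from one of them to the next preserves the $d$-th digits. Within a step these digits cannot decrease, since the earlier digits are constant. So the vector of $d$-th digits is coordinatewise non-decreasing.

Let \emph{group $h$} consist of the steps $\Avoid_d(z)$ in parts 2 and 4 with $|z|=h$. For $h\ne K$, the vector cannot have sum $h$ both on entering and on leaving group $h$. If it did, it would equal one vector $z$ throughout the group, and $\Avoid_d(z)$ would have no witness.

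By induction on $h=0,\dots,K-1$, the sum is at least $h$ on entering group $h$, and hence at least $h+1$ on leaving it. By downward induction on $h=rK,\dots,K+1$, the sum is at most $h$ on leaving group $h$, and hence at most $h-1$ on entering it. So the sum is $K$ from the end of group $K-1$ to the start of group $K+1$, and the vector is constant there. Every step of group $K$ has a witness, so the vector lies in $\mathcal Y$.
\end{proof}

Conversely, if the $d$-th digits form a fixed vector of $\mathcal Y$, then every step in parts 2 and 4 has a witness.

\paragraph{The program.}
Let $g=(2r-1)t$ and $G=\binom gk$. Partition the CSP variables so that each register $i<r$ \emph{stores} $t$ of them and each register $i\le r$ \emph{counts} $t$ of them.

For each constraint $C$, we define below a \emph{body}, which is a sequence of steps of depth $(t+k)b$. Let $\Pi_C$ be this body nested inside $\Guess_d(\mathcal Z',\cdot)$ for $d=tb+1,\dots,(t+k)b$, with smaller $d$ further out. The program is the concatenation of all the $\Pi_C$, nested in the same way inside $\Guess_d(\mathcal Z,\cdot)$ for $d=1,\dots,tb$.

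Apply Claim~\ref{claim:freeze} from the outside in. A step of depth $d$ lies within part~3 of a $\Guess$ at each depth below $d$, which proves~(b). We also obtain two facts about every run.
\begin{itemize}
\item The first $tb$ digits of a register $i<r$ are the same in all bodies. We read them as the base-$R$ representations of the $t$ variables stored by $i$.
\item Throughout the body of $C$, the last $kb$ digits of every register determine one and the same tuple $a^C\in\{0,\dots,B-1\}^k$. We read it as an assignment to the variables of $C$.
\end{itemize}
Conversely, all choices of stored values and tuples are compatible with steadiness and with the steps outside the bodies. In particular, the idle steps of depth $tb$ allow a new tuple for each constraint.

The body of $C$ consists of the following steps. The functions $\varphi_{C,i}$ and the bound $W\ge|\varphi_{C,i}|$ are defined afterwards.
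\begin{itemize}
\item For each $i<r$ there is a \emph{test}. Its set $S_i$ consists of the strings whose tuple satisfies $C$ and agrees with the stored values on those variables of $C$ that $i$ stores. Its other sets are empty.
\item For each $i\le r$ and each tuple $a$ there is an \emph{addition}. Its set $S_i$ consists of the strings that encode the tuple $a$ in register $i$, and $w_i=W+\varphi_{C,i}(a)$. For $i'\ne i$, its set $S_{i'}$ consists of the strings that encode a tuple other than $a$ in register $i'$.
\end{itemize}
The tests have witnesses exactly when $a^C$ satisfies $C$ and agrees with all stored values. An addition always has a witness, and that witness is $i$ exactly when $a=a^C$. Hence the score of register $i$ is
\[
GW+\sum_C\varphi_{C,i}(a^C).
\]

\paragraph{Checking the counted variables.}
Every variable $x$ lies in $\mu+1$ constraints, where $\mu=\binom{g-1}{k-1}-1<G$. Put $\lambda_{C,x}=-\mu$ for the first such constraint $C$, and $\lambda_{C,x}=1$ for the others. Let $x_0,\dots,x_{t-1}$ be the variables counted by $i$, put $U=GB$, and define
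\[
\varphi_{C,i}(a)=\sum_{p:\,x_p\in C}\lambda_{C,x_p}\big(U^p\,a(x_p)+U^t\,a(x_p)^2\big),
\qquad W=2kGU^tB^2,\qquad \tau=GW.
\]
Let $a_{p,0},\dots,a_{p,\mu}$ be the values that the tuples $a^C$ give to $x_p$, in order. Then
\[
\sum_C\varphi_{C,i}(a^C)=\sum_{p=0}^{t-1}U^pE_p+U^tE,
\qquad E_p=\sum_{h=1}^{\mu}(a_{p,h}-a_{p,0}),
\qquad E=\sum_{p=0}^{t-1}\sum_{h=1}^{\mu}(a_{p,h}^2-a_{p,0}^2).
\]
Since $|E_p|<U$, this sum vanishes exactly when $E_0=\dots=E_{t-1}=E=0$. If all $E_p$ vanish, then $E=\sum_{p,h}(a_{p,h}-a_{p,0})^2$. So the score of $i$ is $\tau$ exactly when the tuples agree on every variable counted by $i$.

A run with all scores equal to $\tau$ therefore yields a satisfying assignment, and a satisfying assignment yields a steady run with these scores. This proves (c) and~(d).

There are $O(b+B^k)=O(B^k)$ steps, and all weights are at most $2W=O(B^{t+2})$. Every depth $d$ satisfies $\sigma^d\le(rR)^{(t+k)b}=B^{t+k+1}$. This proves~(a), and the sets can be listed within the stated time. For $g=(r-1)t$, all variables are stored and we omit the additions. \qed

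\subsection{The Timetable of a Program}\label{app:timetable}

The following construction is used for both Lemma~\ref{lem:uniform} and Theorem~\ref{thm:nocaps}. The students are numbered $0,\dots,r$.

\paragraph{Rounds.}
Take a program from Lemma~\ref{lem:program} with $q$ steps, and append $(r-1)q$ idle steps of depth $0$. There are now $Q=rq$ steps, and the lemma still holds. In~(c), we can choose the witnesses of the new steps so that every register is the witness of exactly $q$ steps.

Replace each step, of depth $d$, by $2r+1$ \emph{rounds} of depth $d$. These are check rounds $1,\dots,r$, then a main round, and then check rounds $1,\dots,r$ again. The \emph{main round} has the sets and weights of the step. \emph{Check round $i$} has $S_i=\Sigma^d$, all other sets empty, and zero weights; its witness is $i$. There are $P=(2r+1)Q=O(B^k)$ rounds.

\paragraph{Blocks and zones.}
Put $Z=2rP$, and divide the time line into
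\[
\text{block }0,\ \text{zone }1,\ \text{block }1,\ \dots,\ \text{zone }Z,\ \text{block }Z.
\]
Zone $\ell$ belongs to the register $i$ with $i\equiv\ell\pmod r$. The rounds, in order, occupy $2r$ consecutive zones each. Within a round, we number its zones $1,\dots,2r$ and the adjacent blocks $0,\dots,2r$. Blocks $0$ and $2r$ are \emph{outer} blocks, shared with the neighboring rounds, and block $r$ is the \emph{middle} block.

\paragraph{Track courses.}
A block consists of at least two consecutive courses of unit length. We choose their numbers later.

A zone of register $i$ in a round of depth $d$ has length $\sigma^d+1$. Its interior integer points are called \emph{slots}, and they are labeled by the strings of $\Sigma^d$ in increasing order. The slots with labels in $S_i$ are \emph{cuts}. The cuts divide the zone into $|S_i|+1$ intervals, each of which is a course.

The courses of the blocks and zones are called \emph{track courses}. They tile the time line.

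\paragraph{Long courses.}
There is a \emph{layer} of long courses for each $\ell$ with $1-r\le\ell\le Z$. It belongs to the register congruent to $\ell$ modulo $r$.
\begin{itemize}
\item For $1\le\ell\le Z-r$, layer $\ell$ has a course from a slot of zone $\ell$ to a slot of zone $\ell+r$ whenever the two labels are linked.
\item For $\ell\le0$, it has one course, from the start of the time line to the only slot of zone $\ell+r$.
\item For $\ell>Z-r$, it has one course, from the only slot of zone $\ell$ to the end of the time line.
\end{itemize}
The last two cases use that the first and last rounds have depth $0$. Each layer has at most $B^{t+k+1}$ courses, since the longer of two linked labels determines the shorter. A course of layer $\ell$ covers those of the blocks $\ell,\dots,\ell+r-1$ that exist. A student who is taking a long course is said to \emph{hold} its register.

Let $N$ be the number of track courses plus the number of layers. An allocation is \emph{full} if it assigns $N$ courses.

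\begin{lemma}\label{lem:full}
No allocation assigns more than $N$ courses. A full allocation assigns every track course and exactly one course of each layer, and it gives each block to a single student.
\end{lemma}

\begin{proof}
For $e=0,\dots,2P$, let \emph{window $e$} consist of layers $er-r+1,\dots,er$. The windows partition the layers. Every course in window $e$ covers block $er$, which has $\beta\ge2$ courses. If $r+1$ courses of the window are assigned, then no course of the block is. So at most $r+\beta$ courses of the window and the block are assigned, with equality only if these are the whole block and exactly $r$ long courses. Summing over $e$ gives the bound $N$. It also shows that a full allocation assigns all track courses and exactly $r$ courses of each window.

Let $\kappa_e(i)$ be the number of assigned courses in the first $i$ layers of window $e$, for $0\le i\le r$. For $e<2P$, block $er+i$ is covered by the last $r-i$ layers of window $e$ and the first $i$ layers of window $e+1$. Some student is taking courses of this block, so
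\[
r-\kappa_e(i)+\kappa_{e+1}(i)\le r.
\]
Thus $\kappa_e(i)$ is non-increasing in $e$. The layers of the first and last windows have one course each, so $\kappa_0(i)=\kappa_{2P}(i)=i$. Hence $\kappa_e(i)=i$ always, and each layer contributes exactly one course. Every block is then covered by $r$ assigned long courses, which leaves only one student for it.
\end{proof}

\paragraph{Swaps.}
Consider zone $\ell$ in a full allocation. Let the assigned course of layer $\ell-r$ end at slot $p$, and let that of layer $\ell$ start at slot $p'$. The $r-1$ layers in between occupy $r-1$ students throughout the zone and both adjacent blocks. Two students remain: the student $u$ of block $\ell-1$, and the student $h$ of layer $\ell-r$. We draw three conclusions.
\begin{enumerate}
\item[(Z1)] We have $p\le p'$. Otherwise, these two students would have to take two long courses and a track course at once.
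\item[(Z2)] Either $h$ takes the course of layer $\ell$ and $u$ takes block $\ell$, or $u$ takes the course of layer $\ell$ and $h$ takes block $\ell$. We call the second case a \emph{swap}.
\item[(Z3)] Track courses of the zone that start before $p$ go to $u$. Those that end after $p'$ go to the student of block $\ell$. In particular, a swap requires a cut in $[p,p']$.
\end{enumerate}

\paragraph{From allocations to runs.}
Suppose that a full allocation has a swap in one of the zones $1,\dots,r$ of every main round. For each step and register $i$, consider the zones of $i$ in the rounds of that step. Take the label of $p$ in the first of them as the entry value, and the label of $p'$ in the last as the exit value.

By (Z1) and the definition of the layers, the labels in these zones are non-decreasing, and each exit value is linked to the next entry value. Let the witness be the register of the first swap in the main round. By (Z3), this defines a run, which we call the \emph{induced run}.

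\paragraph{From runs to allocations.}
A steady run defines a full allocation, which we call \emph{standard}. In each layer, choose the long course whose endpoints are labeled by the values of its register. Student $i\ge1$ holds register $i$, and student $0$ takes the track courses, with one exception per round. If the witness of the round is $i$, then student $0$ takes the long course from zone $i$ to zone $r+i$, and student $i$ takes the track courses during that time. Both endpoints of this long course are cuts, so no conflict arises.

\subsection{Proof of Lemma~\ref{lem:uniform}}\label{app:uniform}

Apply Lemma~\ref{lem:program} with $g=(2r-1)t=(2n-3)t$, and build the timetable. We choose the block sizes in three stages. The first encodes the scores. The second forces the intended students onto the outer and middle blocks. The third makes all targets equal.

\paragraph{Stage 1: scores.}
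Put $\Lambda=2r\sigma P$. For a round with sets $S_i$ and weights $w_i$, put $s=\sum_{i=1}^r(|S_i|+1)$. Each outer block has size $2$. For $1\le i<r$, block $i$ has size $2+\Lambda w_i$, and block $r+i$ has size $2+\Lambda w_{i+1}$. The middle block has size
\[
L-s-2(r-1)-\Lambda\sum_{h=2}^{r-1}w_h,
\]
where $L$ is the least integer for which this is at least $2$ in every round. Then $L=O(B^{t+k+2})$, and for every $i\in\{1,\dots,r\}$,
\begin{equation}\label{eq:blocks}
\text{blocks } i,\dots,r+i-1 \text{ have total size } L-s+\Lambda w_i.
\end{equation}

Call all courses defined so far \emph{basic}, including long courses and courses in zones. Let $M$ be one more than their number, so that $M=O(B^{t+2k+2})$. Let $N'$ be the number of basic track courses plus the number of layers. Define
\[
\theta=2P+1+(L-1)\frac Pr+\Lambda\tau,\qquad \theta_0=N'-r\theta.
\]

Suppose that the CSP is satisfiable. Take a steady run with all scores $\tau$ in which every register is the witness of $q$ steps, and hence of $2Q+q=P/r$ rounds. Consider student $i\ge1$ in the standard allocation. Register $i$ has $2P+1$ layers. In each round with witness $i$, the student gives up one long course, and receives $s$ courses in zones together with the blocks in~\eqref{eq:blocks}. So student $i$ has exactly $\theta$ basic courses, and student $0$ has $\theta_0$.

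If $\theta$ or $\theta_0$ lies outside $[0,M)$, the CSP is therefore unsatisfiable, and we output a fixed negative instance. Assume from now on that both lie in this range.

\paragraph{Stage 2: roles.}
Put $H=P+2$. Add $M$ courses to every outer block. Add $MH^i$ courses to the middle block of every check round $i$, and $MH^{r+1}$ courses to the middle block of every main round. Define
\[
T_0=\theta_0+M(P+1),\qquad T_i=\theta+M\big(2QH^i+qH^{r+1}\big)\quad(1\le i\le r).
\]
At this stage, $N=\sum_{i=0}^rT_i$.

\paragraph{Stage 3: equal targets.}
Put $T=1+2\sum_{i=0}^rT_i$. Add $T-T_0$ courses to the first outer block. For each $i\ge1$, add $T-T_i$ courses to the middle block of the first check round $i$. Now $N=nT$.

The number of courses is at most
\[
nT+M=O(MH^{r+2})=O(B^{t+(n+3)k+2}),
\]
and they can be listed within the stated time. If the CSP is satisfiable, the standard allocation above gives every student exactly $T$ courses.

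For the converse, suppose that an allocation gives every student at least $T$ courses. By Lemma~\ref{lem:full}, it is full and every student has exactly $T$. We show that it induces a run with all scores equal to $\tau$.

\paragraph{Who takes which block.}
The $n$ blocks enlarged in Stage~3 have more than $T/2$ courses each, so they go to distinct students. Since utilities are uniform, we may rename the students so that student $i$ has the block enlarged by $T-T_i$. Student $i$ then has exactly $T_i$ courses from the first two stages.

Each student has fewer than $M$ basic courses, and Stage~2 enlarged fewer than $H$ blocks by each of the amounts $M,MH,\dots,MH^{r+1}$. Divide $T_i$ by $M$ with remainder, and write the quotient in base $H$. Uniqueness of this representation gives the following.
\begin{itemize}
\item Student $0$ takes all $P+1$ outer blocks and no middle block.
\item Student $i\ge1$ takes the middle blocks of all $2Q$ check rounds $i$, the middle blocks of exactly $q$ main rounds, and exactly $\theta$ basic courses.
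\end{itemize}

\paragraph{Every round has exactly two swaps.}
In check round $i$, only zones $i$ and $r+i$ have cuts. Blocks $0$, $r$ and $2r$ go to students $0$, $i$ and $0$, so both zones have swaps. It follows that student $i$ holds register $i$ at both ends of this round, and that no other register changes hands. A main round is preceded and followed by check rounds $1,\dots,r$. So at both of its ends, every student $i\ge1$ holds register $i$.

Now consider a main round. Student $0$ takes block $0$ but not block $r$, so the first swap is in some zone $i\le r$. After this swap, student $0$ holds register $i$ until zone $r+i$, and student $i$ is on the track. Student $i$ must hold register $i$ at the end of the round, and so must swap with student $0$ in zone $r+i$.

A student who leaves the track in one zone is busy until $r$ zones later. Hence student $i$ does not swap strictly between zones $i$ and $r+i$. Likewise, student $0$ takes block $2r$, and so does not swap after zone $r+i$.

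Thus the induced run exists. In every round with witness $i$, the only swaps are those of students $0$ and $i$ in zones $i$ and $r+i$. Every register is the witness of $2Q+q=P/r$ rounds.

\paragraph{The scores are correct.}
Call a track course of a zone \emph{loose} if it lies between the slots $p$ and $p'$ of that zone. By Lemma~\ref{lem:program}(b), applied to the induced run, $p'-p\le\sigma-1$. So each zone has at most $\sigma-1$ loose courses. The students of all its other track courses are determined by (Z3).

Fix a student $i\ge1$ and a round. If the witness is not $i$, then student $i$ receives no block of the round, and only loose courses in its zones. If the witness is $i$, then student $i$ receives the blocks in~\eqref{eq:blocks}, possibly some loose courses, and the following:
\begin{itemize}
\item all courses of zones $i+1,\dots,r+i-1$ that are not loose;
\item the courses of zone $i$ that end after slot $v$, and the courses of zone $r+i$ that start before slot $v$, where $v$ is the label of both endpoints of the long course taken by student $0$.
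\end{itemize}
The zones in the first item comprise one zone of each register other than $i$. The second item has $|S_i|+1$ courses if $v\in S_i$, and $|S_i|+2$ otherwise.

So the number of courses that student $i$ receives in the zones of the round is $s$ if the witness is $i$, and $0$ otherwise, up to an error of at most $2r(\sigma-1)+1<2r\sigma$. Summing over the $P$ rounds, the number of basic courses of student $i$ is
\[
2P+1+(L-1)\frac Pr+\Lambda\cdot(\text{score of } i)+\eta,\qquad\text{where } |\eta|<\Lambda.
\]
This number equals $\theta$, and scores are integers, so the score of $i$ is $\tau$. By Lemma~\ref{lem:program}(d), the CSP is satisfiable. \qed

\subsection{Proof of Theorem~\ref{thm:nocaps}}\label{app:nocaps}

\paragraph{The algorithm.}
Run Algorithm~\ref{alg:main} with the shorter key $\big(a,b,(x'_i)_{i\notin\{a,p\}}\big)$. Call $\sum_ic'_i$ the \emph{total} of a state. For each key, let $c^*$ be the largest total seen so far. For each total in $\{c^*-n+1,\dots,c^*\}$, keep one state with least $x'_p$, and discard all other states with that key.

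Consider a continuation of a discarded state. If that state has total at most $c^*-n$, then Lemma~\ref{lem:drop} transfers the continuation to a state of total $c^*$, losing at most $n$ courses. Otherwise, it is also a continuation of the kept state with the same total. So pruning never lowers the best attainable welfare, and by Lemma~\ref{lem:expand} some candidate is optimal.

There are $O(m^{n-2})$ keys and at most $n$ states per key. The running time is $O(m^{n-2}+m^2)$, which is $O(m^{n-2})$ for $n\ge4$.

\paragraph{The lower bound.}
Apply Lemma~\ref{lem:program} with $g=(r-1)t=(n-2)t$, so that the CSP is satisfiable exactly when the program has a run. Build the timetable with all blocks of size $2$. It has $O(B^{t+2k+1})$ courses. Students $1,\dots,r$ desire every course. Student $0$ desires every course except those in middle blocks and the long courses that cover an outer block.

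If the CSP is satisfiable, then the standard allocation is full and gives student $0$ only desired courses. Conversely, consider a full allocation. The $r$ assigned long courses that cover an outer block go to students $1,\dots,r$, so student $0$ takes every outer block. Student $0$ takes no middle block, so every round has a swap in one of its zones $1,\dots,r$. Hence the induced run exists, and the CSP is satisfiable.

The optimal welfare is therefore $N$ exactly when the CSP is satisfiable. The calculation in the proof of Theorem~\ref{thm:lower}, with $\alpha=n-2\ge2$, now rules out time $O(m^{n-2-\varepsilon})$ under SETH. \qed

\end{document}
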